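# Dynamic HDBSCAN in High Dimensions with Balanced Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that maintains a $c$-approximation of the entire HDBSCAN hierarchy of $n$ points in $\mathbb R^d$ under insertions and deletions, for every constant $c>\sqrt2$ and with no assumption on the data. Up to factors polynomial in $d$, in the density threshold, and in the logarithm of the range of scales, its amortised update time is $n^{\rho(c)+\delta}$ for any $\delta>0$, where
$$\rho(c)=\tfrac12\big(c-\sqrt{c^2-2}\big)^2=\tfrac1{2c^2}+O(c^{-4}).$$
Cluster queries take $O(\log n)$ time, and the algorithm also maintains a $c$-approximate minimum spanning tree. We give matching barriers for algorithms that store clusters as the components of a graph. Below $\sqrt2$, such algorithms need $\Omega(n)$ time per update. Above $\sqrt2$, a smaller exponent would beat the optimal hashing bound for near neighbour search on random data.

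## 1 INTRODUCTION

Density-based clustering groups points that are joined through crowded regions of space and treats the remaining points as noise. DBSCAN (Ester et al., 1996) does this at one distance scale. HDBSCAN (Campello et al., 2013) does it at all scales at once, by computing a minimum spanning tree under a density-adjusted distance. Both are often applied to high-dimensional data that changes over time.

Dynamic DBSCAN goes back to Ester et al. (1998). Gan and Tao (2017) obtained polylogarithmic update time with a worst-case approximation guarantee, but their bounds are exponential in $d$. The same holds for the static approximate HDBSCAN of de Berg et al. (2017).

Shin, Shomorony and Macgregor (2025) avoid the exponential dependence by combining the grid hashing of Esfandiari et al. (2021) with Euler tour trees. Their guarantee is statistical: for i.i.d. samples from a regular density, the core points estimate one level set. On arbitrary data, their buckets distort distances by a factor $\Omega(\sqrt d)$. They leave dynamic HDBSCAN as an open direction.

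Locality-sensitive hashing (LSH) suggests a route to constant-factor guarantees, as it does for static spanners (Har-Peled et al., 2013). One can sharpen the hash functions of Andoni and Indyk (2006) until, by a union bound, no distant pair collides, and then connect each bucket. For single linkage this gives update exponent $2/(c^2-1)$, provided the updates do not depend on the random choices. Near neighbour search has the much smaller exponent $1/(2c^2-1)$ (Andoni and Razenshteyn, 2015), and it tolerates adaptive updates (Bateni et al., 2024). However, a search oracle does not directly maintain clusters. One deletion can cut many forest edges and change the core status of many points. Even the recent static reduction from spanners to search loses a constant factor in the approximation (Andoni et al., 2026).

We maintain the whole hierarchy deterministically, with the exponent $\rho(c)$ shown in Table 1. To our knowledge, this is the first fully dynamic HDBSCAN algorithm with a constant approximation factor, sublinear update time and polynomial dependence on $d$.

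| | $c=1.5$ | $c=2$ | $c=3$ | large $c$ |
|---|---|---|---|---|
| LSH with a union bound (randomised) | $>1$ | 0.667 | 0.250 | $2/c^2$ |
| **This paper (deterministic)** | **0.500** | **0.172** | **0.063** | $1/(2c^2)$ |
| Near neighbour search alone | 0.286 | 0.143 | 0.059 | $1/(2c^2)$ |

*Table 1: Exponents of $n$ in the time per operation.*

The main idea is to cover all close pairs by *balanced hubs*. A hub lies in a ball of radius slightly below $c/\sqrt2$, so it may contain pairs at distance greater than $c$. Balance is a second-moment condition which ensures that every member is nevertheless close to most of the hub. It can be restored cheaply after deletions. A large hub then certifies both density and connectivity, and a small hub can be handled pair by pair.

Several ingredients come from earlier work. Alternating spherical filters with the removal of dense caps is due to Andoni and Razenshteyn (2015) and Andoni et al. (2017). Applying small precomputed tables to blocks of coordinates follows Indyk (2000) and Ahle (2017). We also use the shifted grids of Chan (1998) and the logarithmic method of Bentley and Saxe (1980). Chan et al. (2011) reduce dynamic geometric connectivity to shared auxiliary sets. The deterministic search structures of Indyk (2000) and Krauthgamer et al. (2026) allow polynomial preprocessing time, which is too slow for repeated rebuilding. We therefore construct our filters directly, by a reweighting similar to stochastic localisation (Eldan, 2013).

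## 2 PRELIMINARIES

The dataset $X\subseteq\mathbb R^d$ starts empty and never has more than $n$ points. We cluster at scales $\varepsilon\in[1,\Delta]$, where $2\le\Delta\le2^n$, and we assume $d\ge2$. We work on a real RAM with square roots. Floors are applied only to input coordinates and to numbers of magnitude $d^{O(1)}$. Hidden constants may depend on $c$ and $\delta$. Amortised bounds refer to sequences of at least $n$ updates.

### 2.1 DBSCAN and HDBSCAN

**Definition 1 (Clusters).** Fix $k\ge1$. Let $\kappa(x)$ be the smallest radius of a closed ball around $x$ that contains $k$ points of $X$, counting $x$. The *mutual reachability distance* is
$$\mathrm{mr}(x,y)=\max\{\kappa(x),\kappa(y),\|x-y\|\}.$$
A point is *$\varepsilon$-core* if $\kappa(x)\le\varepsilon$. The *$\varepsilon$-clusters* are the components of the graph on the $\varepsilon$-core points that joins pairs at distance at most $\varepsilon$. The HDBSCAN hierarchy consists of the $\varepsilon$-clusters for all $\varepsilon$.

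We use the sandwich notion of approximation of Gan and Tao (2017).

**Definition 2 (Approximation).** A family of disjoint subsets of $X$ is a *$c$-approximate clustering at scale $\varepsilon$* if every $\varepsilon$-cluster lies in one of the subsets and every subset lies in a $c\varepsilon$-cluster. Points in no subset are noise. A *$c$-approximate hierarchy* gives such a clustering for every $\varepsilon\in[1,\Delta]$, and each cluster lies in a cluster of every larger scale.

### 2.2 Dynamic Forests

We use two deterministic data structures on $n$ vertices. Euler tour trees support linking, cutting and finding the identifier of a tree in $O(\log n)$ time (Henzinger and King, 1999). A minimum spanning forest can be maintained in $O(\log^4n)$ amortised time per edge update, and each update changes $O(1)$ forest edges (Holm et al., 2001).

**Definition 3.** A clustering algorithm is *forest-based* if it maintains, by explicit edge updates, a graph in which two clustered points are connected exactly when they share a cluster. The graph may have auxiliary vertices and need not be acyclic.

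Our algorithm is forest-based at each scale.

## 3 DYNAMIC HDBSCAN ALGORITHM

This section treats the scale $\varepsilon=1$. Two points are *near* if their distance is at most 1. Section 4.3 combines the scales.

### 3.1 Embedding and Filters

In $\mathbb R^D$ we use the normalised inner product $\langle x,y\rangle=\frac1D\sum_ix_iy_i$ and its norm $|x|$. The next two lemmas are proved in the appendices.

**Lemma 1 (Embedding).** *Let $0<c_1<c$. There are a constant $K$, a power of two $D=d^{O(1)}$, and a map $\Phi:[0,d+1]^d\to[-K,K]^D$, computable in time $d^{O(1)}$, such that*

1. *$|\Phi x-\Phi y|\le\|x-y\|$;*
2. *$|\Phi x-\Phi y|\le c_1$ implies $\|x-y\|\le c$.*

By repeating coordinates, we may take $D$ larger than any given constant.

**Lemma 2 (Cap or filters).** *Fix $\alpha\in(0,1)$, $A\ge1$ and $\delta>0$. Let $\rho_0=\frac{1-\alpha}{1+\alpha}$ and $U=\{x\in[-A,A]^D:|x|=1\}$. There is a constant $\gamma>0$ such that, for every sufficiently large power of two $D$, the following holds for some $\beta=\beta(D)\le\frac12$. Given a nonempty multiset $S\subseteq U$, a deterministic algorithm running in time $|S|D^{O(1)}$ returns one of the following.*

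1. *A unit vector $u$ such that $\langle u,x\rangle\ge\gamma$ for at least $|S|D^{-O(1)}$ points $x\in S$.*
2. *A family of $D^{O(1)}$ subsets of $U$, called filters, each testable in time $D^{O(1)}$, such that:*
   - *(F1) each filter contains at most $\beta|S|$ points of $S$;*
   - *(F2) each $x\in U$ lies in at most $\beta^{-(\rho_0+\delta)}$ filters;*
   - *(F3) any $x,y\in U$ with $\langle x,y\rangle\ge\alpha$ lie in a common filter.*

Choose $R\in(1,c/\sqrt2)$ and $c_1\in(\sqrt2R,c)$, and take $K$ from Lemma 1. Set
$$\alpha=\sqrt{1-R^{-2}},\qquad a=R-1,\qquad A=\max\{1,2K/a\}.$$
As $R\to c/\sqrt2$ we have $\rho_0\to\rho(c)$, so we can fix $R$ with $\rho_0\le\rho(c)+\delta$. Take $\gamma$ from Lemma 2 and set
$$s=\frac{c_1^2-2R^2}2,\qquad \xi=\frac{s^2}{4R^2},\qquad h=\min\Big\{\gamma a,\frac{\xi}{2R}\Big\}.$$

We use the $d+1$ grids with cell maps $x\mapsto\lfloor(x+\eta\mathbf 1)/(d+1)\rfloor$, for $\eta=0,\dots,d$. For a near pair, each coordinate separates the pair in at most one grid. Hence the pair shares a cell in some grid. Within a cell, we translate the cell to the origin and identify points with their images under $\Phi$.

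### 3.2 Trees of Hubs

For a set $S$ of points in one cell, Algorithm 1 builds a tree by calling Build$(S,0)$. Every node $v$ has a centre $o\in[-K,K]^D$, a set $H_v$ of *hosts*, and a set $Q_v$ of *guests*. The pair $(H_v,Q_v)$ is a *hub*, and its *members* are the points of $H_v\cup Q_v$.

The *direction* of a point $p$ is $(p-o)/|p-o|$. It lies in $U$ whenever $|p-o|>a$. A nonempty host set is *balanced* if
$$\frac1{|H_v|^2}\sum_{p,p'\in H_v}\langle p-o,p'-o\rangle^2\le\xi^2 .$$

**Algorithm 1: Tree of hubs**

**Build**$(S,o)$

1. Create a node $v$ with centre $o$. Let $S'=\{p\in S:|p-o|>a\}$.
2. While $S'\ne\emptyset$ and Lemma 2, applied to the directions of $S'$, returns a vector $u$: remove $Y=\{p\in S':\langle u,p-o\rangle\ge h\}$ from $S$ and $S'$, and call Split$(v,Y,u)$.
3. If Lemma 2 returned filters, then for each filter let $Y$ be the points of $S'$ whose directions lie in it. If $Y\neq\emptyset$, create the *filter child* Build$(Y,o)$.
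4. Set $H_v=\{p\in S:|p-o|\le R\}$ and call Rebalance$(v)$.

**Split**$(v,Y,u)$

1. Let $o'$ be the point of $[-K,K]^D$ closest to $o+hu$.
2. Create the *cap child* $w=$ Build$(Y,o')$. Call Visit$(w,q)$ for every current visitor $q$ of $v$.

**Rebalance**$(v)$

1. While $H_v$ is nonempty and unbalanced: find $u$ by Lemma 3 below, remove $Y=\{p\in H_v:\langle u,p-o\rangle\ge h\}$ from $H_v$, and call Split$(v,Y,u)$.

**Visit**$(v,q)$

1. Record $q$ as a visitor of $v$. If $|q-o|\le R$, add $q$ to $Q_v$.
2. Visit every cap child. If $|q-o|>a$, also visit every filter child whose filter contains the direction of $q$.

A hub never gains hosts after it is built. We write $S_v$ for the set on which $v$ was built.

### 3.3 Insertions and Deletions

Points are grouped into *blocks* by insertion time. A block has one tree for each nonempty cell of each grid. A point *visits a block* by visiting the roots of the trees of the cells that contain it.

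**Algorithm 2: Updates**

**AddPoint**$(x)$, for the $t$-th insertion

1. Let $2^i$ be the largest power of two dividing $t$. Build a block from the surviving points among the last $2^i$ insertions, and destroy the blocks it replaces.
2. Every point of the new block visits the new block. The point $x$ also visits every other block.

**DeletePoint**$(x)$

1. Erase $x$ from all host sets, guest sets and visitor lists.
2. Call Rebalance on every node that lost a host.

After every $n$ updates, we restart and reinsert the current points.

### 3.4 The Cluster Graph

A hub is *large* if it has at least $2k$ hosts, and *small* otherwise. After each update to the trees, we bring the following objects up to date.

- **Links.** Two distinct near points are *linked* if one is a host and the other is a guest of the same small hub. We store all host–guest pairs of small hubs, with a counter for each link.
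- **Marks.** A point is *marked* if it is a member of a large hub or is linked to at least $k-1$ points.
- **Connectors.** The members of each large hub are kept in a list. Every two consecutive members are assigned a *connector*, which is a host within distance $c$ of both. The *load* of a host is the number of pairs assigned to it. A pair keeps its connector while that point remains a host. New connectors are chosen among the $\lceil|H_v|/2\rceil$ hosts of least load.

The graph $G$ has vertex set $X$. It contains every link whose ends are both marked, and it joins each connector to the two members it serves. The reported clusters are the components of $G$ on the marked points.

## 4 THEORETICAL RESULTS

**Theorem 1.** *For all constants $c>\sqrt2$ and $\delta>0$, there are a constant $C$ and a deterministic data structure with the following guarantees.*

1. *AddPoint and DeletePoint take amortised time $O(k^2d^Cn^{\rho(c)+\delta}\log^2\Delta)$.*
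2. *GetCluster$(x,\varepsilon)$ takes $O(\log n)$ worst-case time. It returns the identifier of the cluster of $x$, or noise, in a $c$-approximate hierarchy.*
3. *It explicitly maintains a forest $F$ on $X$. Suppose the edges of a minimum spanning tree under $\mathrm{mr}$ have lengths $1\le\ell_1\le\ell_2\le\dots\le\Delta$. Then $F$ is a spanning tree whose $j$-th shortest edge has $\mathrm{mr}$-length at most $c\ell_j$, for every $j$.*

For $k=1$, this gives dynamic single linkage and a dynamic $c$-approximate Euclidean minimum spanning tree. The proof begins with the two consequences of the balance test.

**Lemma 3 (Balance).** *Let $H_v\neq\emptyset$.*

1. *If $H_v$ is balanced, every member is within distance $c$ of at least half of the hosts. For any two members, a connector can be found in the less loaded half in time $O(D^2\log n)$.*
2. *Otherwise, in time $O(D^2|H_v|)$ we can find a unit vector $u$ such that $\langle u,p-o\rangle\ge h$ for a constant fraction of the hosts.*

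*Proof.* Write $x=p-o$ for a host $p$, and let $\mathbb E$ average over hosts. The operator $My=\mathbb E[\langle x,y\rangle x]$ is positive semidefinite, and balance says that $\operatorname{tr}M^2\le\xi^2$.

Suppose $H_v$ is balanced. A member has an offset $y$ from $o$ with $|y|\le R$, so
$$\mathbb E\langle x,y\rangle^2\le\xi R^2=s^2/4.$$
A host with $\langle x,y\rangle^2\le s^2$ satisfies $|x-y|^2\le2R^2+2s=c_1^2$. By Lemma 1, it is within distance $c$ of the member. Markov's inequality gives the first claim.

For two members $y,y'$, the form $\langle x,y\rangle^2+\langle x,y'\rangle^2$ has average at most $s^2$ over any set containing at least half of the hosts. Any host at which the form is at most $s^2$ is a connector. To find one, keep the hosts in a balanced search tree ordered by load, with subtree sizes and subtree sums of $xx^\top$. The less loaded half is a union of $O(\log n)$ subtrees. Start in the subtree of smallest average, and always descend to the part of smallest average.

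If $H_v$ is unbalanced, some host $x'$ has $\mathbb E\langle x,x'\rangle^2>\xi^2$, and we find it using $M$. For $u=x'/|x'|$ we get $\mathbb E\langle x,u\rangle^2>\xi^2/R^2$. Since $\langle x,u\rangle^2\le R^2$, at least a $\xi^2/(2R^4)$ fraction of the hosts have $\langle x,u\rangle^2\ge\xi^2/(2R^2)\ge h^2$. One of $u$ and $-u$ works for half of them. ∎

### 4.1 Time Complexity

**Lemma 4.** *Over the lifetime of a tree, a point visits, or belongs to the set $S_v$ of, at most*
$$V=n^{\rho_0+\delta}(D\log n)^{O(1)}$$
*nodes $v$. Algorithm 2 takes amortised time $V(D\log n)^{O(1)}$, which also bounds the amortised number of hub memberships it creates.*

*Proof.* Each cap child created in step 2 of Build removes a $D^{-O(1)}$ fraction of $S'$. Each cap child created by Rebalance removes a constant fraction of $H_v$. Neither set ever grows. Thus a node has at most $b=D^{O(1)}\log n$ cap children over its lifetime.

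If $p$ enters a cap child, then
$$|p-o'|^2\le|p-o-hu|^2\le|p-o|^2-h^2.$$
The first inequality holds because $p$ lies in the convex set $[-K,K]^D$. Squared distances to the centre are at most $K^2$ at the root, and filter children keep their parent's centre. So a path from the root has at most $J=\lfloor K^2/h^2\rfloor=O(1)$ cap edges. By (F1), it has at most $L=\lfloor\log_{1/\beta}n\rfloor$ filter edges.

There are at most $(J+L+1)^{J+1}$ possible sequences of edge types. By (F2), for each sequence a point can follow at most
$$b^J\beta^{-(\rho_0+\delta)L}\le b^Jn^{\rho_0+\delta}$$
paths. This applies both to visits and to membership in the sets $S_v$, and proves the first claim.

We maintain $\sum_{p\in H_v}(p-o)(p-o)^\top$ in $O(D^2)$ time per removed host, which allows us to test balance. The lifetime work at $v$ is therefore $(D\log n)^{O(1)}$ per point of $S_v$ and per visitor. Between restarts there are at most $2n$ insertions. Each inserted point belongs to $O(\log n)$ blocks and visits $O(\log n)$ blocks, using at most $d+1$ trees in each. Erasures are charged to the creation of the erased records, and a restart is charged to the preceding $n$ updates. ∎

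**Lemma 5.** *If $W$ hub memberships are created in total, then $G$ undergoes $O(W(k^2+\log n))$ edge changes. They can be computed in time $Wk^2(D\log n)^{O(1)}$.*

*Proof.* A hub changes from large to small at most once, and it never gains hosts. Hence each guest membership produces fewer than $2k$ stored host–guest pairs. There are therefore $O(kW)$ events in which a link, or a membership in a large hub, appears or disappears.

Process these events one at a time. An event changes the marks of at most two points. A point whose mark changes is unmarked immediately before or immediately after the event, so it has at most $k-1$ links at both moments. Thus an event causes $O(k)$ changes to the link edges of $G$.

For connectors, consider a hub that has $N$ members over its lifetime. List updates create $O(N)$ consecutive pairs, and at most $N$ pairs exist at once. When there are $j$ hosts, every host in the less loaded half has load at most $2N/j$. The number of hosts only decreases. So a host removed when $j$ hosts remain has load at most $2N/j+1$. Summing over $j$ gives $O(N\log n)$ reassignments. Each takes $O(D^2\log n)$ time by Lemma 3 and changes $O(1)$ edges. ∎

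### 4.2 Correctness of Dynamic Updates

**Lemma 6.** *After every update, for any two distinct near points there is a hub in which one is a host and the other is a guest.*

*Proof.* Let $p$ be inserted before $q$, and consider the block containing $p$. If that block was built before $q$ arrived, then $q$ visited it on arrival. Otherwise the block contains $q$, and again $q$ visited it. The two points share a cell in some grid, so $q$ visits a tree built on a set containing $p$. In that tree, $|p-q|\le1$.

Let $v$ be a deepest node that $q$ visits and that has $p\in S_v$. Visitors enter all cap children, including those created later. Hence $p$ has never been moved to a cap child of $v$. Write $x=p-o$ and $y=q-o$.

Suppose that one of these vectors, say $x$, has norm greater than $R$; the other case is symmetric. Then $|y|>a$ and $\langle x,y\rangle\ge|x|(|x|-1)>0$. Their angle $\theta$ satisfies $|x|\sin\theta\le|x-y|\le1$, so $\cos\theta\ge\alpha$. Both norms exceed $a$, so $p$ was still in $S'$ when step 2 ended, and filters were built. By (F3), some filter child was built on a set containing $p$ and is visited by $q$. This contradicts the choice of $v$.

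Hence both norms are at most $R$, and so $p\in H_v$ and $q\in Q_v$. ∎

**Lemma 7.** *After every update, the reported clusters form a $c$-approximate clustering at scale 1, and every edge of $G$ has $\mathrm{mr}$-length at most $c$.*

*Proof.* By Lemma 3, a member of a large hub is within distance $c$ of at least $k$ hosts. A point with $k-1$ links is 1-core. So every marked point is $c$-core. Every edge of $G$ joins marked points at distance at most $c$. This proves the bound on edge lengths and shows that each reported cluster lies in a $c$-cluster.

Conversely, let $x$ be 1-core. If $x$ belongs to a large hub, it is marked. Otherwise Lemma 6 links it to all points near it, so it is again marked. Two near 1-core points are either linked or members of the same large hub. In the first case they are adjacent in $G$. In the second case the connectors of that hub join them. Thus each 1-cluster lies in a reported cluster. ∎

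### 4.3 Approximation of the Hierarchy

*Proof of Theorem 1.* Choose $c'\in(\sqrt2,c)$ with $\rho(c')\le\rho(c)+\delta$. Let $\varepsilon_i=(c/c')^i$, for $i$ from 0 up to the first index with $\varepsilon_i\ge\Delta$. Run the algorithm with ratio $c'$ at each scale $\varepsilon_i$, obtaining graphs $G_i$.

Give each edge the least index $i$ for which it belongs to $G_i$. Maintain a minimum spanning forest $F$ under these weights. For each $i$, keep the edges of $F$ of weight at most $i$ in Euler tour trees. These trees have the same components as $G_{\le i}=G_0\cup\dots\cup G_i$. For each point, also keep the least index at which it is marked.

To answer GetCluster$(x,\varepsilon)$, find the least $i$ with $\varepsilon_i\ge\varepsilon$, and note that $c'\varepsilon_i\le c\varepsilon$. Return noise if $x$ is unmarked at all indices up to $i$. Otherwise return its tree identifier at level $i$. These clusterings are nested.

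By Lemma 7, every $\varepsilon$-cluster lies in a reported cluster of $G_i$, and hence in a cluster at level $i$. Conversely, all points marked at an index up to $i$ are $c\varepsilon$-core, and all edges of $G_{\le i}$ have $\mathrm{mr}$-length at most $c\varepsilon$. This proves the second claim.

For the third claim, take $\varepsilon=\ell_j$ and the corresponding $i$. The endpoints of each of the $j$ shortest edges of the exact tree are connected in $G_{\le i}$. So a spanning forest of $G_{\le i}$ has at least $j$ edges. Hence $F$ has at least $j$ edges of weight at most $i$, each of $\mathrm{mr}$-length at most $c\ell_j$. Taking $j=|X|-1$ shows that $F$ is spanning.

There are $O(\log\Delta)$ scales, and each edge change costs $O(\log^4n+\log n\log\Delta)$ amortised time. Lemmas 4 and 5 give the first claim, after rescaling $\delta$ and absorbing powers of $\log n$. ∎

**Remark 1 (Dependence on the dimension).** Theorem 1 holds against adaptive updates, and its factor $d^C$ is negligible when $d=n^{o(1)}$. For larger $d$ and a non-adaptive sequence of polynomial length, first apply a Johnson–Lindenstrauss map into $O(\log n)$ dimensions. With high probability, after scaling, it expands no distance and shrinks none by more than a factor $1+\eta$. Using Theorem 1 with ratio $c/(1+\eta)$, for a small constant $\eta$, gives update time $O(d\log n+k^2n^{\rho(c)+\delta}\log^2\Delta)$ in every dimension.

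**Remark 2 (Comparison with Shin et al., 2025).** Their deletion procedure repairs the forest only within the affected buckets. A replacement edge can lie elsewhere, as happens when four buckets overlap in a cycle. This is why we use the algorithm of Holm et al. in addition to Euler tour trees. None of our proofs depends on their results.

## 5 LOWER BOUNDS

### 5.1 Approximation Below $\sqrt2$

We use the following consequence of the online matrix–vector (OMv) conjecture (Henzinger et al., 2015). An $N\times N$ Boolean matrix $M$ is given, followed by $N$ pairs of vectors $(u,v)$. No bounded-error algorithm can output each Boolean product $u^\top Mv$, before seeing the next pair, in total time $O(N^{3-\delta})$.

**Theorem 2.** *Fix $1\le c<\sqrt2$. The following hold for $k=1$, a single scale, and $d=O(\log n)$.*

1. *Every forest-based $c$-approximate algorithm needs $\Omega(n)$ amortised edge changes per update.*
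2. *Under the OMv conjecture, no $c$-approximate algorithm has amortised update time $O(n^{1/2-\delta})$ and query time $O(n^{1-\delta})$, for any $\delta>0$.*

*Proof.* For any constant $\eta>0$, random sign vectors give $n$ unit vectors in dimension $O(\log n)$ whose pairwise inner products have absolute value at most $\eta$, with high probability. Choose $\eta$ with $2-36\eta>c^2$.

For the first claim, insert $n-1$ such vectors, and then repeatedly insert and delete the origin. Without the origin there must be $n-1$ clusters. With it there must be one. Every insertion of the origin therefore adds at least $n-2$ edges.

For the second claim, take such vectors $g,g',e_1,\dots,e_N,f_1,\dots,f_N$. Insert $g$ and $g'$. For each $(i,j)$ with $M_{ij}=1$, insert
$$g+e_i+f_j,\qquad e_i+f_j,\qquad g'+e_i+f_j.$$
Given $(u,v)$, temporarily insert $g+e_i$ for each $u_i=1$ and $g'+f_j$ for each $v_j=1$.

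Two of these points are at distance 1 if their sets of summands differ in one element. Otherwise the sets differ in between two and six elements, and the squared distance is at least $2-36\eta>c^2$. The clustering is therefore forced. The only edges are those along the sequences
$$g,\quad g+e_i,\quad g+e_i+f_j,\quad e_i+f_j,\quad g'+e_i+f_j,\quad g'+f_j,\quad g'.$$
So $g$ and $g'$ share a cluster exactly when $u^\top Mv=1$. In total we use $n=O(N^2)$ points, $O(N^2)$ updates and $O(N)$ queries. The stated bounds would give total time $O(N^{3-2\delta})$. ∎

For $\sqrt{3/2}<c<\sqrt2$ we have $1/(2c^2-1)<1/2$. In this range, under OMv, dynamic clustering is polynomially harder than near neighbour search.

### 5.2 The Exponent Above $\sqrt2$

In the *online correlation problem* with parameter $\alpha\in(0,1)$, we receive $n$ uniform vectors in $\{\pm1\}^d$, where $d=\lceil\log^2n\rceil$. Then $n$ queries arrive. Each is a random data vector with every coordinate flipped independently with probability $(1-\alpha)/2$. Its source must be identified before the next query arrives.

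To our knowledge, the best total time for this problem is $n^{1+(1-\alpha)/(1+\alpha)+o(1)}$. Andoni et al. (2017) prove a matching bound in their list-of-points model, which captures hashing-based data structures: space $n^{1+\rho'}$ and query time $n^{\rho'}$ require $\rho'\ge(1-\alpha)/(1+\alpha)$.

**Theorem 3.** *Suppose a $c$-approximate dynamic clustering algorithm takes amortised time $n^{\rho'}d^{O(1)}$ per operation for $k\le2$. Then the online correlation problem can be solved with high probability in time $n^{1+\rho'+o(1)}$:*

1. *for every $\alpha>1-1/c^2$;*
2. *for every $\alpha>\sqrt{1-2/c^2}$, if the algorithm is forest-based and $c>\sqrt2$.*

The exponents $(1-\alpha)/(1+\alpha)$ at these two thresholds are $1/(2c^2-1)$ and $\rho(c)$. So a forest-based algorithm with exponent below $\rho(c)$ would beat the hashing bound. No algorithm of any kind can improve our exponent by more than a factor $1+O(c^{-2})$ without doing so.

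*Proof.* By Hoeffding's inequality, with high probability each query has correlation $\alpha+o(1)$ with its source. All other query–data and data–data correlations are $o(1)$.

For the first claim, scale all vectors to a length $r$ with $c^2<2r^2<1/(1-\alpha)$. A query is then near its source and at distance greater than $c$ from all other data. For each bit position, keep an instance with $k=2$ on the data vectors whose index has that bit set. Insert the query, test whether it is noise, and delete it. It is noise exactly when its source is absent, so the answers reveal the index.

For the second claim, choose $r$ with $c^2/2<r^2<1/(1-\alpha^2)$. Scale the data to length $r$ and the queries to length $\alpha r$, and set $k=1$. The data points are more than $c$ apart, so between queries they lie in distinct components. A query has squared distance $r^2(1-\alpha^2)+o(1)<1$ from its source. When the query is inserted, some new edge must therefore touch the old component of the source.

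Mirror the algorithm's graph, one update behind, in a dynamic spanning forest whose trees report their data point. For each endpoint of each new edge, obtain that data point and test its correlation with the query. This finds the source with polylogarithmic overhead per edge change. Then delete the query. ∎

## 6 DISCUSSION

For forest-based algorithms in high dimensions, $\sqrt2$ is the threshold for sublinear update time, and this statement is unconditional. The optimality of $\rho(c)$ is conditional on the hardness of the online correlation problem.

Our algorithm is theoretical. The constant $C$ is very large, the bounds are amortised, and the factor $k^2$ is negligible only for $k=n^{o(1)}$. We give no algorithm for $c\le\sqrt2$. Theorem 2 shows that a fast algorithm below $\sqrt2$ must represent its clusters implicitly, and determining its best exponent is a natural next question.

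## A Proof of Lemma 1

Fix a large constant $B$ and a much larger constant $P$ that is a power of two. Make three independent choices:

- a 4-wise independent uniform sign vector $b\in\{\pm1\}^d$;
- a uniform shift $\theta\in\{0,\dots,P-1\}$;
- pairwise independent uniform signs $\sigma_j$, for $|j|\le d(d+1)+1$.

Standard constructions give a uniform sample space whose size is a power of two $D=d^{O(1)}$. Define
$$f(z)=\sigma_{\lfloor(z+\theta)/P\rfloor}\cdot\operatorname{dist}(z+\theta,P\mathbb Z).$$
The map $\Phi x$ has one coordinate $f(b\cdot x)$ for each outcome. Since $f$ is 1-Lipschitz and bounded by $K=P/2$,
$$|\Phi x-\Phi y|^2\le\mathbb E\,(b\cdot(x-y))^2=\|x-y\|^2.$$

For the second property, fix reals $z,z'$. Except with probability $(8B+4)/P$ over $\theta$, both $z+\theta$ and $(z+z')/2+\theta$ are at distance at least $B$ from $\frac P2\mathbb Z$. For such $\theta$ there are three cases.

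- If $z$ and $z'$ lie on the same linear piece of $f$, then $|f(z)-f(z')|=|z-z'|$.
- If they lie in the same period, on opposite sides of its peak, then $|f(z)-f(z')|$ is twice the distance from their midpoint to the peak. This is at least $B$.
- If they lie in different periods, their signs are independent. So $\mathbb E_\sigma(f(z)-f(z'))^2\ge f(z)^2\ge B^2$.

Now let $\|x-y\|>c$ and $Z=c\,b\cdot(x-y)/\|x-y\|$. Then $|Z|\le|b\cdot(x-y)|$, $\mathbb EZ^2=c^2$ and $\mathbb EZ^4\le3c^4$. Using $\min\{Z^2,B^2\}\ge Z^2-Z^4/B^2$, we get
$$|\Phi x-\Phi y|^2\ge\Big(1-\frac{8B+4}P\Big)\Big(c^2-\frac{3c^4}{B^2}\Big).$$
This exceeds $c_1^2$ when $B$, and then $P$, is large enough. ∎

## B Proof of Lemma 2

Choose $\zeta\le\min\{\alpha/4,1/20\}$, small in terms of $\delta$. Set
$$\lambda=\zeta/A^3,\qquad m=\Big\lceil\frac{4\ln D}{\zeta\lambda^2}\Big\rceil,\qquad T=\lambda^2m/2 .$$
Then $2^{O(m)}=D^{O(1)}$ and $D^2\le e^{\zeta T}\le2^m$. Terms $O(\zeta)$ hide absolute constants. We take $D$ large after fixing all constants, and we also use normalised inner products in $\mathbb R^m$.

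Let $\Gamma=\zeta\lambda\mathbb Z\cap[-A,A]$. Rounding towards zero into $\Gamma$ changes a number in $[-A,A]$ by at most $\zeta\lambda$. It changes a product of two such numbers by at most $\zeta$.

Call $w\in\Gamma^m$ *regular* if $\big||w|^2-1\big|\le2\zeta$. Two regular vectors are *correlated* if $\langle w,w'\rangle\ge\alpha-2\zeta$. A word $\sigma\in\{\pm1\}^m$ *accepts* $w$ if $w$ is regular and $\langle\sigma,w\rangle\ge\lambda$.

### B.1 A Small Code

By Hoeffding's inequality, a uniform word accepts a given vector with probability at most $p_1=e^{-(1-2\zeta)T}$.

Let $w,w'$ be correlated, put $\tau=\langle w,w'\rangle$, and define
$$v=\frac{1+\zeta}{1+\tau-2\zeta}\,(w+w').$$
Then $\langle v,w\rangle$ and $\langle v,w'\rangle$ are at least $1+\zeta$, and $|\lambda v_t|\le4\zeta$ for all $t$. Moreover,
$$|v|^2\le\frac2{1+\alpha}+O(\zeta)=1+\rho_0+O(\zeta).$$

Let $\nu$ be the product distribution on words with $\mathbb E_\nu\sigma_t=\lambda v_t$. Its log-density relative to the uniform distribution is $\Lambda=\sum_t\ln(1+\lambda v_t\sigma_t)$. We use
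$$\big|\ln(1+z)-z+z^2/2\big|\le|z|^3\qquad(|z|\le1/2).\tag{1}$$
This gives $\mathbb E_\nu\Lambda\le(1+8\zeta)|v|^2T$.

Under $\nu$, the quantities $\langle\sigma,w\rangle$ and $\langle\sigma,w'\rangle$ have mean at least $(1+\zeta)\lambda$ and variance at most $2/m$. The variance of $\Lambda$ is at most $m$. By Chebyshev's inequality, with $\nu$-probability at least $1/2$ the word accepts both vectors and $\Lambda\le\mathbb E_\nu\Lambda+\zeta T$. Hence a uniform word accepts both with probability at least $p_2=e^{-(1+\rho_0+O(\zeta))T}$.

Put $\ell=\ln(4|\Gamma|^{2m})$. Draw $N=\lceil\ell/p_2\rceil$ independent uniform words, and let $B=2(Np_1+\ell)$. Let $Z(w)$ count the words that accept $w$, and consider
$$\#\{\text{correlated pairs accepted by no common word}\}+\sum_{w\in\Gamma^m}2^{Z(w)-B}.$$
Its expectation is at most
$$|\Gamma|^{2m}e^{-Np_2}+|\Gamma|^me^{Np_1}2^{-B}\le\tfrac12.$$
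The conditional expectation of each term, given some of the words, is an explicit product. We can therefore fix the words one at a time, in total time $2^{O(m)}$, keeping the conditional expectation below 1.

After removing duplicates, we obtain a code $\mathcal C\subseteq\{\pm1\}^m$ with two properties. Every correlated pair is accepted by a common word. Every vector is accepted by at most $B\le e^{(\rho_0+O(\zeta))T}$ words.

### B.2 The Filters

Identify the $D$ coordinates with the field $\mathbb F_D$, and fix distinct elements $e_1,\dots,e_m$. Offsets $b_1,\dots,b_m\in\mathbb F_D$ will be chosen below. For $j=(j_1,j_2)\in\mathbb F_D^2$, let
$$i_t(j)=b_t+j_1+e_tj_2.$$
Let $x[j]\in\Gamma^m$ be the rounding of $(x_{i_t(j)})_{t\le m}$. For each $j$ and each $\sigma\in\mathcal C$, define the filter
$$\{x\in U:\sigma\text{ accepts }x[j]\}.$$
Every $x$ lies in at most $D^2B\le e^{(\rho_0+O(\zeta))T}$ filters. Set $\beta=e^{-(1-9\zeta)T}$. Then (F2) holds for sufficiently small $\zeta$.

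For any offsets and uniform $j$, the indices $i_t(j)$ are uniform and pairwise independent. Let $x,y\in U$ satisfy $\langle x,y\rangle\ge\alpha$. The sample averages of $x_i^2$, $y_i^2$ and $x_iy_i$ over these indices each have variance at most $A^4/m$. By Chebyshev's inequality, some $j$ puts all three within $\zeta$ of their means. Then $x[j]$ and $y[j]$ are correlated, which proves (F3).

### B.3 Choosing the Offsets

It remains to obtain (F1) or to find a cap. Choose the constant $\gamma$ so small that
$$\frac{A\ln8}{\ln(1+A/(2\gamma))}\le\zeta\lambda.$$
For each filter $(j,\sigma)$, define weights and weighted means by
$$W_t(x)=\prod_{r\le t}\big(1+\lambda\sigma_rx_{i_r(j)}\big),\qquad \mu_t=\frac{\sum_{x\in S}W_{t-1}(x)\,x}{\sum_{x\in S}W_{t-1}(x)} .$$
Let $z_t$ be coordinate $i_t(j)$ of $\mu_t$. The vector $\mu_t$ depends on the offsets only through $b_1,\dots,b_{t-1}$.

We choose the offsets in order. Suppose that at step $t$ some filter has $|\mu_t|\ge2\gamma$. Let $u=\mu_t/|\mu_t|$. Since $\langle u,x\rangle\le1$, the points with $\langle u,x\rangle\ge\gamma$ carry at least a $\gamma$ fraction of the weight. All weights lie in $[2^{-m},(3/2)^m]$, so there are at least $\gamma3^{-m}|S|$ such points. We return $u$.

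Otherwise, choose $b_t$ to minimise
$$\Psi_t=\sum_{(j,\sigma)}\ \prod_{r\le t}\Big(1+\frac{|z_r|}{2\gamma}\Big).$$
For uniform $b_t$, each filter has $\mathbb E|z_t|\le|\mu_t|<2\gamma$. Hence the minimiser gives $\Psi_t\le2\Psi_{t-1}$.

If all $m$ steps finish, then $\Psi_m\le2^mD^2|\mathcal C|\le8^m$. Since $|z_t|\le A$, concavity gives
$$\ln\Big(1+\frac{|z_t|}{2\gamma}\Big)\ge\frac{|z_t|}A\ln\Big(1+\frac A{2\gamma}\Big).$$
So every filter satisfies $\sum_t|z_t|\le\zeta\lambda m$. By the definition of $z_t$,
$$\sum_{x\in S}W_m(x)=|S|\prod_t(1+\lambda\sigma_tz_t)\le|S|\,e^{2\zeta T}.\tag{2}$$

A point $x$ in the filter satisfies $\sum_t\sigma_tx_{i_t(j)}\ge(1-\zeta)\lambda m$ and $\sum_tx_{i_t(j)}^2\le(1+3\zeta)m$. By (1),
$$\ln W_m(x)\ge(1-\zeta)\lambda^2m-\tfrac12(1+3\zeta)\lambda^2m-\lambda^3A^3m=(1-7\zeta)T.$$
Comparing this with (2), the filter contains at most $e^{-(1-9\zeta)T}|S|=\beta|S|$ points of $S$. This is (F1).

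There are $m$ steps, $D$ candidate offsets per step, and $D^{O(1)}$ filters. The total time is therefore $|S|D^{O(1)}$. ∎
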